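# Noisy-OR Networks and Overlapping Causes: Identifiability of the Graph and Its Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy-OR networks explain binary observations by independent hidden causes, each acting on a subset of the observed variables. To interpret a fitted network, we need the data distribution to determine the number of causes, the graph and the weights. Existing guarantees require causes that can be isolated one at a time, that are few, or that have special weights. We give a criterion that needs none of these assumptions. Suppose that every cause has at least five children, and that the Jacobian of the model keeps full column rank when any one interaction between observed variables is discarded. Then a generic network with this graph is the unique smallest network generating its distribution. We prove a formula for the rank of the Jacobian on every graph, and deduce a sufficient matching condition that can be checked in polynomial time. In particular, it is enough that no two children of a cause with $k$ children have more than $q$ common parents, where $(q+1)(k+1)<2^k$. This statement is false whenever $(q+1)(k+1)>2^k$. The identifiability results also hold for restricted Boltzmann machines with unknown connectivity.

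## 1 INTRODUCTION

Noisy-OR networks (Pearl, 1988) are among the basic latent-variable models for binary data. A layer of independent hidden causes is connected to a layer of observed variables, and each active cause gets an independent chance to switch on each of its children. The best-known example is the QMR-DT network of diseases and symptoms (Shwe et al., 1991).

When such a network is learned without supervision, the causes are usually the object of interest. We want to know how many there are, which variables each one affects, and how strongly. These questions only have answers if the model is *identifiable*. Otherwise two networks can fit the data perfectly and describe different causes.

The guarantees available for noisy-OR networks come from particular learning algorithms. Halpern and Sontag (2013) and Jernite et al. (2013) need each cause, in turn, to have a few children that no other remaining cause couples. Kearns and Mansour (1998) restrict the in-degrees and the parameter values. Arora et al. (2017) obtain approximate recovery for rare causes with weights resembling a random matrix. General results on latent class models (Allman et al., 2009) need more observed variables than causes. This leaves open whether the graph and parameters are identifiable when causes are numerous and overlap heavily.

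Algebraic statistics offers a different tool. The rank of a Jacobian tells us whether, for a *known* graph, generic parameters are determined up to *finitely many* possibilities. This rank is known for fully connected restricted Boltzmann machines (Cueto et al., 2010; Montúfar and Morton, 2017), whose equations are the same as ours. A rank computation does not by itself exclude a second, distant solution, or a solution with another graph.

In this paper we show that a slightly stronger rank condition excludes both. If no single interaction between observed variables is indispensable for local identifiability, then the number of causes, the graph and the parameters are generically identifiable. We then compute the rank on arbitrary graphs, and obtain explicit conditions under which the overlap between causes may grow exponentially with their number of children. Causes may have nested or identical sets of children, and may far outnumber the observed variables.

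## 2 UNIDENTIFIABILITY OF NOISY-OR NETWORKS

### 2.1 Noisy-OR networks

Let $x\in\{0,1\}^n$ be observed and $h\in\{0,1\}^m$ be hidden. A graph $G$ is a list of nonempty sets $N_1,\dots,N_m\subseteq[n]$, with repetitions allowed. The set $N_j$ contains the children of cause $j$, and $k_j=|N_j|$.

The causes are independent, with $P(h_j=1)=\pi_j$. Given $h$, the observed variables are independent, with
$$
P(x_i=0\mid h)=\lambda_i\prod_{j:\,i\in N_j}f_{ji}^{\,h_j}. \tag{1}
$$
The priors $\pi_j$ and the failure probabilities $f_{ji}$ lie in $(0,1)$. The number $1-\lambda_i\in[0,1)$ is the leak probability of $x_i$.

We write $\theta=(\pi,f,\lambda)$, and $P_{G,\theta}$ for the distribution of $x$. The *size* of the graph is its number of parameters other than leaks:
$$
p(G)=\sum_{j=1}^m(k_j+1).
$$

### 2.2 Identifiability

A cause with one child can be absorbed into a leak, so no network with leaks is unique among networks of all sizes. The appropriate goal is to be the unique smallest explanation.

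**Definition 1.** A graph $G$ is *identifiable* if, for all $(\pi,f)$ outside the zero set of a nonzero polynomial and for all $\lambda$,
$$
P_{G',\theta'}=P_{G,\theta}\ \text{ and }\ p(G')\le p(G)
\quad\Longrightarrow\quad
(G',\theta')=(G,\theta)\ \text{ up to relabelling the causes.}
$$

The competitor may have any number of causes and any pattern of edges, and its parameters need not be generic.

Counting gives an obstruction. Suppose that $q$ causes have the same $k$ children. They have $q(k+1)$ parameters. Once the leaks are accounted for, they act on the distribution through only $2^k-k-1$ numbers. They therefore cannot be identified if $(q+1)(k+1)>2^k$, even when the graph is known. Proposition 1 makes this precise.

## 3 IDENTIFIABLE NETWORKS BASED ON REDUNDANT INTERACTIONS

### 3.1 Definition of redundancy

For $v\in\{0,1\}^n$, let $Q(v)$ be the probability that $x_i=0$ for all $i$ with $v_i=1$. By inclusion–exclusion, $Q$ determines the distribution. Set
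$$
t_{j0}=\frac{\pi_j}{1-\pi_j},\qquad t_{ji}=f_{ji},\qquad t_j^v=t_{j0}\prod_{i\in N_j}t_{ji}^{v_i}.
$$
Averaging (1) over the causes gives
$$
Q(v)=\prod_j(1-\pi_j)\ \prod_i\lambda_i^{v_i}\ \prod_j\big(1+t_j^v\big). \tag{2}
$$

The logarithm of the first two factors is affine in $v$, so contrasts remove it. Let $\chi_S(v)=(-1)^{\sum_{i\in S}v_i}$. For $|S|\ge2$, the *interaction* of the variables in $S$ is
$$
y_S:=\prod_vQ(v)^{\chi_S(v)}=\prod_j\varphi_S(t_j),
\qquad
\varphi_S(t_j):=\prod_v\big(1+t_j^v\big)^{\chi_S(v)}. \tag{3}
$$
We have $\varphi_S(t_j)=1$ unless $S\subseteq N_j$. The relevant interactions are thus indexed by
$$
\Delta=\{S:\ |S|\ge2,\ S\subseteq N_j\text{ for some }j\}.
$$
With the convention $v_0=1$, their Jacobian is the $|\Delta|\times p(G)$ matrix
$$
J_{S,(j,i)}=\frac{\partial\log y_S}{\partial\log t_{ji}}
=\sum_v\chi_S(v)\,v_i\,\frac{t_j^v}{1+t_j^v},\qquad i\in\{0\}\cup N_j. \tag{4}
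$$

**Definition 2.** The graph $G$ is *redundant* if, for generic $t$, the matrix $J$ has rank $p(G)$ after any one row is deleted.

With probability one, evaluating $J$ at a single random point decides redundancy.

### 3.2 Estimation by penalized likelihood

Given independent observations $x^{(1)},\dots,x^{(M)}$, consider the BIC score
$$
\sum_{l=1}^M\log P_{G',\theta'}\big(x^{(l)}\big)-\tfrac12\,p(G')\log M. \tag{5}
$$
Our estimator $(\hat G,\hat\theta)$ is any pair whose score is within $1$ of the supremum over all networks on $n$ observed variables. It requires no bound on the number of causes.

### 3.3 Identifiability and consistency results

Informally, a redundant graph is identifiable, and (5) recovers it. The simplest sufficient condition is local. For a cause with $k\ge5$ children, any two of those children may have up to $q$ common parents, where $(q+1)(k+1)<2^k$:

| children $k$ | 5 | 6 | 7 | 8 | 10 | 20 |
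|---|---|---|---|---|---|---|
| common parents allowed | 4 | 8 | 14 | 27 | 92 | 49,931 |

Nothing else is assumed about the graph. For comparison, the method of Jernite et al. (2013) looks for four children of which every pair has exactly one remaining common parent.

### 3.4 Interpretation as a restricted Boltzmann machine

A restricted Boltzmann machine (RBM) with graph $G$ has visible distribution
$$
P(v)\propto e^{b\cdot v}\prod_j\Big(1+\exp\Big(c_j+\sum_{i\in N_j}W_{ji}v_i\Big)\Big),\qquad W_{ji}\neq0. \tag{6}
$$
This has the form (2), with $t_{j0}=e^{c_j}$ and $t_{ji}=e^{W_{ji}}$. It has one further symmetry. *Flipping* unit $j$ negates $(c_j,W_j)$ and adds $W_j$ to $b$.

Our proof of uniqueness is carried out for complex $t$, so it applies to both models. Bresler et al. (2018) give examples of RBMs whose hidden structure is not determined by the visible distribution. On the graphs covered here, the smallest hidden structure is generically determined. Earlier work is discussed further in Supplementary Material C.

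## 4 IDENTIFIABILITY THEORY

This section states the results. They are proved in Supplementary Material B, using the lemmas of Supplementary Material A.

**Notations.** For $A\subseteq\Delta$, let $r(A)$ be the generic rank of the rows of $J$ indexed by $A$. Let $r_j(A)$ be the generic rank of the same rows, restricted to the columns of cause $j$. We abbreviate $p=p(G)$.

### 4.1 General result

**Theorem 1.** *Assume the following:*

*(i) Every cause of $G$ has at least five children.*

*(ii) $G$ is redundant.*

*Then $G$ is identifiable. The same holds for the RBM (6), up to relabelling and flipping hidden units.*

Assumption (ii) is an infinitesimal property of the true graph. The conclusion covers all parameter values of all graphs of size at most $p$. Neither assumption is imposed on the competitor.

### 4.2 Characterization of redundancy

The next theorem reduces the rank of any network to the ranks of single causes.

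**Theorem 2.** *For every graph and every $A\subseteq\Delta$,*
$$
r(A)=\min_{C\subseteq A}\Big(|A\setminus C|+\sum_{j=1}^m r_j(C)\Big). \tag{7}
$$

The right side is the rank function of a union of matroids (Edmonds, 1968). So $J$ has full column rank exactly when the interactions can be shared out among the causes in such a way that each cause, on its own, is locally determined by its share. The graph is redundant exactly when this remains possible without any one given interaction.

We now give a condition that involves only the graph. Attach the set $N_j$ to the prior $\pi_j$, and the set $N_j\setminus\{i\}$ to the weight $f_{ji}$. For a family $\mathcal P$ of these parameters, let $\Gamma(\mathcal P)$ consist of all sets of size at least two that are contained in a set attached to a member of $\mathcal P$.

**Theorem 3.** *Assume that every cause has at least five children, and that*
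$$
|\Gamma(\mathcal P)|>|\mathcal P|\quad\text{for every nonempty family }\mathcal P. \tag{8}
$$
*Then $G$ is redundant, and hence identifiable.*

Condition (8) can be checked in time polynomial in the size of $G$. It is unchanged if we keep at most $p+1$ candidate sets for each parameter. By Hall's theorem, it then amounts to $p$ matching problems, one for each choice of a parameter to duplicate.

**Corollary 1.** *Let $q_j$ be the largest number of common parents of two children of cause $j$, counting $j$ itself. If*
$$
k_j\ge5\quad\text{and}\quad(q_j+1)(k_j+1)<2^{k_j}\qquad\text{for all }j,
$$
*then $G$ is identifiable.*

In the other direction, full column rank is necessary.

**Proposition 1.** *Assume that $r(\Delta)<p$. Then, for generic $(\pi,f)$ and all $\lambda\in(0,1)^n$, a continuum of parameters on the same graph gives the same distribution. This happens whenever some set of causes has more parameters than interactions. In particular, it happens if $q$ causes have the same $k$ children and $(q+1)(k+1)>2^k$.*

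The bound of Corollary 1 is therefore optimal, except possibly when $(q+1)(k+1)=2^k$. That equality requires $k+1$ to be a power of two.

### 4.3 Consistency of estimation

**Theorem 4.** *Assume the hypotheses of Theorem 1, and let the data be drawn from $P_{G,\theta}$ with generic $(\pi,f)$. Then, up to relabelling the causes, $\hat G=G$ with probability tending to one, and $\hat\theta-\theta=O_P(M^{-1/2})$.*

## 5 EXAMPLES

**Overlapping patches.** Place the observed variables on a grid, and put up to eight causes on every $3\times3$ patch. Two pixels lie in at most six common patches, so $q_j\le48$. Since $49\cdot10<2^9$, Corollary 1 applies. With eight causes on each patch of a large grid, there are about eight times as many causes as pixels, and no pair of pixels is coupled by just one cause.

**Arbitrary graphs with logarithmic degrees.** We always have $q_j\le m$. Hence *every* graph with $m$ causes is identifiable once each cause has at least $k\ge5$ children, where $(m+1)(k+1)<2^k$. This requires only $k=\log_2m+\log_2\log_2m+O(1)$.

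**Nested causes.** Let $N_j=\{1,\dots,j+4\}$ for $j\le m$. The first two variables have $m$ common parents, so Corollary 1 does not apply for large $m$, but Theorem 3 does. Let $a\ge4$ be the largest size of a set attached to a member of $\mathcal P$. Then
$$
|\mathcal P|\le(a-3)(a+1)<2^a-a-1\le|\Gamma(\mathcal P)|.
$$

## 6 CONCLUSION

The hidden causes of a noisy-OR network do not have to be isolated from one another to be identifiable. Local identifiability with no indispensable interaction already determines their number, their children and their weights. Measured by the number of common parents, the overlap that can be tolerated is what counting parameters allows, apart from the case of equality.

Some questions are not decided here. Theorem 1 does not cover causes with fewer than five children, or the boundary case in which $J$ has full column rank but some row is indispensable. The matching condition (8) is sufficient, and we do not claim that it is necessary. Finally, our results give neither an efficient algorithm nor a polynomial sample bound.

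---

# Supplementary Material

## A LEMMAS

All varieties are complex. "Dense" and "closure" refer to the Zariski topology, and "generic" means in a dense Zariski-open subset. We use the following standard facts (Mumford, 1976; Borel, 1991).

- The image of a constructible set is constructible. A dense constructible subset of an irreducible variety contains a dense open subset.
- For a dominant map $X\to Y$ of irreducible varieties, generic fibres have dimension $\dim X-\dim Y$. If $X$ is smooth, the map is a submersion over a dense open subset of $Y$. If the dimensions are equal, it is a finite unramified covering over such a subset.
- Irreducible varieties are connected in the Euclidean topology. The connected components of a smooth variety are irreducible varieties.
- The Lie algebra of an algebraic subgroup of $(\mathbb C^*)^A$ is spanned by integer vectors.

For nonempty $N\subseteq[n]$, let $\mathbb T_N=(\mathbb C^*)^{\{0\}\cup N}$, and write $t^{-1}$ for the coordinatewise inverse. Define
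$$
U_N=\{t\in\mathbb T_N:\ 1+t^v\ne0\text{ for all }v,\quad t_i\neq1\text{ for all }i\in N,\quad t\ne t^{-1}\},
$$
and $U_G=\prod_jU_{N_j}$. All noisy-OR parameters and all RBM parameters lie in $U_G$.

Formula (3) defines a regular map $\Psi_G:t\mapsto(y_S)_{|S|\ge2}$ from $U_G$ to a torus. We call $Y_G$ the closure of its image. For $|S|\ge2$ we have $\varphi_S(t^{-1})=\varphi_S(t)$, because $\chi_S$ is orthogonal to affine functions. If also $S\subseteq N$, then $\varphi_S$ is not constant on $U_N$, because it has a zero along $1+t_0=0$.

### A.1 Left kernels of the Jacobian

Fix $A\subseteq\Delta$, and let $J_A$ consist of the rows of $J$ in $A$. Define
$$
\Lambda_A=\{(t,\nu)\in U_G\times\mathbb C^A:\ \operatorname{rank}J_A(t)=r(A),\ \nu^TJ_A(t)=0\}.
$$
This is a vector bundle over an open subset of $U_G$, so it is irreducible of dimension $p+|A|-r(A)$. Let $L_A$ be the closure of its projection to $\mathbb C^A$.

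**Lemma 1.** *$L_A$ is a linear subspace.*

*Proof:* Write $L=L_A$. Let $Y\subseteq(\mathbb C^*)^A$ be the closure of the image of $(y_S)_{S\in A}$. We express tangent vectors to this torus in logarithmic coordinates. Let $\Lambda_Y$ be the set of pairs $(y,\nu)$ such that $y$ is a smooth point of $Y$ and $\nu$ annihilates its tangent space. It is smooth and irreducible, of dimension $|A|$.

For generic $t$, the columns of $J_A(t)$ span the tangent space of $Y$. So $\Lambda_Y$ also projects dominantly to $L$. Over a dense open set $L^\circ$ of smooth points of $L$, this projection is a surjective submersion. Its fibres $Y_\nu\subseteq Y$ are then smooth, of dimension $|A|-\dim L$.

The form $\sum_S\nu_S\,d\log y_S$ vanishes on $\Lambda_Y$, and hence so does its differential $\sum_Sd\nu_S\wedge d\log y_S$. Evaluate the latter on a vector tangent to a fibre and on an arbitrary tangent vector. We find that the tangent space of $Y_\nu$ lies in $W_\nu:=(T_\nu L)^\perp$ at every point. By dimension, it equals $W_\nu$.

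Consequently, for $y\in Y_\nu$, the fibre contains $y\exp(w)$ for all small $w\in W_\nu$. By the identity theorem, its closure contains $y\exp(W_\nu)$. The closure of $\exp(W_\nu)$ is therefore an algebraic subgroup of dimension at most $\dim W_\nu$. Its Lie algebra contains $W_\nu$, so it equals $W_\nu$. Thus $W_\nu$ is spanned by integer vectors.

There are countably many such subspaces, and $\nu\mapsto W_\nu$ is continuous on the connected set $L^\circ$. So $T_\nu L$ is constant, and $L$ is an affine subspace. It contains $0$. ∎

**Lemma 2.** *There is a set $C\subseteq A$ such that $L_A$ is the coordinate subspace $\mathbb C^C$. If $G$ is redundant, then $L_\Delta=\mathbb C^\Delta$.*

*Proof:* Fix $i\in[n]$. For every $j$ with $i\in N_j$, replace $(t_{j0},t_{ji})$ by $(t_{j0}t_{ji},1/t_{ji})$. This automorphism of $U_G$ has the same effect as replacing $v_i$ by $1-v_i$. It inverts $y_S$ if $i\in S$ and fixes $y_S$ otherwise.

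So $L_A$ is invariant under the diagonal map that negates the coordinates $\nu_S$ with $i\in S$. As $i$ varies, distinct sets $S$ have distinct sign patterns. The joint eigenspaces of these maps are thus the coordinate axes, and an invariant linear subspace is a sum of axes.

If $G$ is redundant, each row $S$ of a generic $J$ is a combination of the other rows. Some vector of $L_\Delta$ then has $\nu_S\ne0$, so $S\in C$. ∎

### A.2 One cause

Let $\alpha_j(C)$ be the rank of the vectors $(1,\mathbf 1_S)$, where $S\in C$ and $S\subseteq N_j$.

**Lemma 3.** *$r_j(C)\ge\alpha_j(C)$.*

*Proof:* We drop the index $j$. Divide the columns of the cause by $t_0$ and let $t_0\to0$. By (4), the limit is the Jacobian with respect to $\log t$, at $t_0=1$, of the functions
$$
\sum_v\chi_S(v)t^v=u_0\prod_{i\in S}u_i\qquad(S\subseteq N),
$$
where $u_0=2^{n-k}t_0\prod_{i\in N}(1+t_i)$ and $u_i=(1-t_i)/(1+t_i)$. The change of variables $t\mapsto u$ is locally invertible where all $t_i\ne\pm1$. The rank of a monomial map is the rank of its exponent vectors, so the limit has rank $\alpha_j(C)$. Rank cannot increase in a limit. ∎

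In the rest of this section we fix $N$, with $k=|N|$, and work with functions on the cube $\{0,1\}^N$. Let $\mathcal A$ be the space of affine functions, of dimension $k+1$. For $t\in U_N$, write
$$
T(v)=t^v,\qquad\sigma_t=\frac{T}{1+T}.
$$
Note that $\sigma_{t^{-1}}=1-\sigma_t$. A variation of $\log t$ changes $\log T$ by an affine function $e$, and changes $\sigma_t$ to first order by $e\,\sigma_t(1-\sigma_t)$.

**Lemma 4.** *Let $k\ge3$ and $t\in U_N$. If $a,c\in\mathcal A$ satisfy $a\sigma_t+c=0$, then $a=c=0$.*

*Proof:* The equation reads $(a+c)T+c=0$. Put $w_i=t_i^{v_i}$. Since $t_i\ne1$, the monomials $w^S=\prod_{i\in S}w_i$ form a basis of the functions on the cube. Those with $|S|\le1$ span $\mathcal A$, and those with $|S|\ge k-1$ span $T\mathcal A$. The two families are disjoint. ∎

**Lemma 5.** *Let $k=4$. For generic $t$, the cone*
$$
\Sigma_t=\{(a,e)\in\mathcal A^2:\ ae\,\sigma_t(1-\sigma_t)\in\mathcal A+\sigma_t\mathcal A\}
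$$
*has dimension at most $5$.*

*Proof:* A closed cone in $\mathbb C^{10}$ has dimension at most $5$ exactly when some $5$-dimensional subspace meets it only at $0$. This property is open, in both the Euclidean and the Zariski topology, in the coefficients of homogeneous defining equations. By Lemma 4, $\Sigma_t$ is defined by the vanishing of minors that are regular in $t\in U_N$. It is therefore enough to find one suitable $t$.

We have $\mathcal A+\sigma_t\mathcal A=(\mathcal A+T\mathcal A)/(1+T)$. The defining condition is thus equivalent to
$$
\frac{ae}{1+T}\in\mathcal A+T^{-1}\mathcal A. \tag{9}
$$
Take $t=(\varepsilon^2,2,2,2,2)$ and put $w_i=2^{-v_i}$. The right side of (9) is spanned by the monomials $w^S$ with $|S|\ne2$. Also $T=\varepsilon^2\prod_i(3-2w_i)$. Choose coordinates on $\mathcal A^2$ by writing
$$
a=a_0/\varepsilon+\sum_ia_iw_i,\qquad e=e_0/\varepsilon+\sum_ie_iw_i.
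$$
Condition (9) says that the six coefficients of $w_iw_l$, $i<l$, vanish. These are bilinear equations. As $\varepsilon\to0$, they converge to
$$
a_ie_l+a_le_i=36\,a_0e_0,\qquad1\le i<l\le4. \tag{10}
$$
It remains to bound the dimension of the solutions of (10).

Let $a'=(a_1,\dots,a_4)$, $e'=(e_1,\dots,e_4)$ and $B=a'e'^T+e'a'^T$. Then $B$ has rank at most two, and $B=\gamma\mathbf 1\mathbf 1^T+\operatorname{diag}(\delta)$ with $\gamma=36a_0e_0$.

If $\gamma=0$, at most two entries of $\delta$ are nonzero. If $\gamma\ne0$, some entry of $\delta$ is zero, since $\operatorname{diag}(\delta)$ has rank at most three. Subtracting that row and column from the others shows that $\operatorname{rank}B=1+|\{i:\delta_i\ne0\}|$, so at most one entry is nonzero. In both cases $B$ ranges over a set of dimension at most two.

A nonzero $B$ determines $(a',e')$ up to exchange and one scaling, by unique factorization of its quadratic form. It also confines $(a_0,e_0)$ to a curve. These solutions have dimension at most $4$. If $B=0$, then $a'=0$ or $e'=0$, and $a_0e_0=0$. These solutions have dimension $5$. ∎

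### A.3 Two causes

For $t,s\in U_N$, consider the space of relations
$$
R(t,s)=\{(a,b,c)\in\mathcal A^3:\ a\sigma_t+b\sigma_s+c=0\}.
$$
Call a closed irreducible set $Z\subseteq\mathbb T_N\times\mathbb T_N$ *admissible* if both of its projections are dominant. Let $\kappa(Z)$ be the dimension of $R(t,s)$ at a generic point of $Z$.

**Lemma 6.** *Let $Z$ be admissible.*

*(i) If $k\ge4$, then $\kappa(Z)\le\operatorname{codim}Z$.*

*(ii) If $k\ge5$, the inequality is strict unless $Z$ is $\mathbb T_N\times\mathbb T_N$, $\{s=t\}$ or $\{s=t^{-1}\}$.*

*Proof:* We use induction on $k$.

**The case $k=4$.** Restrict to a smooth dense open subset of $Z$ on which $\dim R=\kappa(Z)$ and both $t$ and $s$ satisfy Lemma 5. The tuples $(t,s,a,b,c)$ with $(a,b,c)\in R(t,s)$ form a vector bundle $I$ over this subset, and
$$
\dim I=10-\operatorname{codim}Z+\kappa(Z).
$$
Let $I_1$ and $I_2$ be the closures of the images of $I$ under the projections to $(t,a)$ and to $(s,b)$.

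A tangent vector to a fibre of $I\to I_1$ consists of a variation $e\in\mathcal A$ of $\log s$ and of variations $\dot b,\dot c$. It satisfies
$$
be\,\sigma_s(1-\sigma_s)+\dot b\,\sigma_s+\dot c=0.
$$
Thus $(b,e)\in\Sigma_s$, and by Lemma 4, $e$ determines the tangent vector. So for generic $(s,b)\in I_2$, the space of $e$ with $(b,e)\in\Sigma_s$ has dimension at least $\dim I-\dim I_1$.

By Lemma 5, the triples $(s,b,e)$ with $s$ generic and $(b,e)\in\Sigma_s$ form a set of dimension at most $10$. Hence
$$
\dim I_2+\dim I-\dim I_1\le10.
$$
The same inequality holds with $I_1$ and $I_2$ exchanged. Adding the two gives $\dim I\le10$, which is (i).

**Restriction to a facet, for $k\ge5$.** Let $F=\{v_i=0\}$ or $\{v_i=1\}$ be a facet of the cube, and let $F'$ be the opposite facet. Restricting $T$ to $F$ defines a surjective homomorphism $\mathbb T_N\to\mathbb T_{N\setminus\{i\}}$. Its kernel $H_F\cong\mathbb C^*$ rescales $T$ on $F'$.

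Let $Z_F$ be the closure of the image of $Z$ under restriction of both $t$ and $s$. It is admissible, and $\operatorname{codim}Z_F\le\operatorname{codim}Z$. If equality holds, $Z$ is the whole preimage of $Z_F$, since that preimage is irreducible. In that case $Z$ is invariant under $H_F\times H_F$.

The groups $H_F$ generate $\mathbb T_N$. So if $Z$ is a proper subset, we can and do choose $F$ with $\operatorname{codim}Z_F<\operatorname{codim}Z$. Otherwise we choose any $F$.

Suppose that, at a generic point of $Z$, no nonzero relation vanishes identically on $F$. Then restriction of relations is injective, and induction gives
$$
\kappa(Z)\le\kappa(Z_F)\le\operatorname{codim}Z_F.
$$
This proves both (i) and (ii) in this case.

**The remaining case.** Suppose now that, at a generic point of $Z$, a nonzero relation vanishes on $F$. Its three coefficients are then constant on $F'$. Neither $\sigma_t$ nor $\sigma_s$ is constant on $F'$, so one is an invertible affine function of the other there. Hence $s^v=g(t^v)$ on $F'$, for a Möbius map $g$ with $g(-1)=-1$.

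Take a coordinate $l\ne i$. We have $g(t_lz)=s_l\,g(z)$ for all values $z=t^v$ with $v\in F'$ and $v_l=0$. Since $t$ is generic, these are $2^{k-2}\ge3$ distinct values, so the identity holds for all $z$. Because $s_l\ne1$, it follows that $g$ preserves $\{0,\infty\}$. Together with $g(-1)=-1$, this gives $g(z)=z^{\pm1}$.

Replacing $s$ by $s^{-1}$ changes neither $\kappa$ nor the codimension. By irreducibility, we may thus assume that $s^v=t^v$ on $F'$ throughout $Z$. In particular, $\operatorname{codim}Z\ge k$.

If $Z=\{s=t\}$, Lemma 4 gives $\kappa(Z)=k+1=\operatorname{codim}Z$. Otherwise, at a generic point, $s^v=\zeta t^v$ on $F$ for some $\zeta\ne1$. By Lemma 4 applied on $F'$, any relation has $a+b=c=0$ on $F'$. So $a+b$ and $c$ are constants $\beta$ and $\gamma$ on $F$, where the relation reads
$$
a(\sigma_t-\sigma_s)+\beta\sigma_s+\gamma=0.
$$
The function $\sigma_t-\sigma_s$ has no zero on $F$. Thus $(\beta,\gamma)$ determines $a$ on $F$, and one more number determines the whole relation. Hence $\kappa(Z)\le3<\operatorname{codim}Z$. ∎

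### A.4 Critical points of a contrast

Let $k\ge5$. Let $E_N$ be the space of functions $\nu=\sum_S\nu_S\chi_S$, where $S\subseteq N$ and $|S|\ge2$. It is the annihilator of $\mathcal A$, and has dimension $D=2^k-k-1$. We say that $t\in U_N$ is *critical* for $\nu\in E_N$ if
$$
\sum_v\nu(v)\,a(v)\,\sigma_t(v)=0\qquad\text{for all }a\in\mathcal A.
$$
If $t$ is critical, so is $t^{-1}$. Let $\Omega_N(\nu)$ be the set of critical points modulo inversion.

By Lemma 4, the critical pairs $(t,\nu)$ form a vector bundle $X_N$ over $U_N$, of total dimension $D$. In the next two lemmas we assume that $X_N\to E_N$ is dominant. It is then a connected finite covering over a dense open set $E^\circ$.

**Lemma 7.** *Let $W\to E^\circ$ be the covering formed by the triples $(t,s,\nu)$ with $t,s$ critical for $\nu$ and $s\ne t^{\pm1}$. If $W$ is nonempty, then it is connected, and its projection to $U_N\times U_N$ is dominant.*

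*Proof:* Let $W'$ be a connected component of $W$. It is irreducible of dimension $D$. Through each of $(t,\nu)$ and $(s,\nu)$, it covers the part of $X_N$ above $E^\circ$. So the closure $Z$ of its projection to $(t,s)$ is admissible. Moreover, $Z$ is neither $\{s=t\}$ nor $\{s=t^{-1}\}$.

Above a generic point of $Z$, the vector $\nu$ annihilates $\mathcal A+\sigma_t\mathcal A+\sigma_s\mathcal A$. It therefore lies in a space of dimension $D-2(k+1)+\kappa(Z)$. Hence
$$
D=\dim W'\le\dim Z+D-2(k+1)+\kappa(Z)=D-\operatorname{codim}Z+\kappa(Z).
$$
By Lemma 6(ii), $Z=\mathbb T_N\times\mathbb T_N$.

By Lemma 6(i), $R(t,s)=0$ on a dense open set of pairs. Over this set, the triples with $t$ and $s$ critical for $\nu$ form an irreducible vector bundle of dimension $D$. We have shown that every component of $W$ meets this bundle in dimension $D$, so it contains a dense open subset of it. Two disjoint components cannot both do so. ∎

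**Lemma 8.** *For $\nu$ outside a subset of $E_N$ of measure zero, $\Omega_N(\nu)$ is finite, and every function $\rho:\Omega_N(\nu)\to\mathbb Z$ that satisfies*
$$
\prod_{\omega\in\Omega_N(\nu)}\varphi_N(\omega)^{\rho(\omega)}=1 \tag{11}
$$
*is constant.*

*Proof:* Cover $E^\circ$ by countably many balls contained in it. On each ball, the critical points are holomorphic functions of $\nu$. For each ball and each $\rho$, equation (11) holds either identically or on a set of measure zero. Discard all these null sets, together with the complement of $E^\circ$.

At any remaining $\nu$, every solution $\rho$ of (11) is a solution identically nearby. By analytic continuation, the additive group of solutions is invariant under the monodromy group of $\Omega_N(\nu)$. By Lemma 7, that group is transitive on ordered pairs of distinct elements.

Suppose that a solution $\rho$ is not constant, and choose $\omega$ where it is largest. Sum the images of $\rho$ under the stabilizer of $\omega$. The result is a solution with one value at $\omega$ and a strictly smaller common value elsewhere. Subtract its image under a monodromy element that sends $\omega$ to some $\omega'\ne\omega$. We obtain
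$$
\varphi_N(\omega)^b=\varphi_N(\omega')^b
$$
identically near $\nu$, for some integer $b>0$.

Since $W$ is connected, $\varphi_N(t)^b=\varphi_N(s)^b$ on all of $W$. By dominance, this holds on $U_N\times U_N$. But $\varphi_N$ is not constant, which is a contradiction. ∎

## B PROOFS

### B.1 Proof of Theorem 1

#### B.1.1 Main steps of the proof

There are three steps. First, if generic parameters have a competitor, the two networks have the same Jacobian left kernel. Second, redundancy lets us choose a vector $\nu$ in this kernel to which Lemma 8 applies. The causes of both networks are critical points for $\nu$. Third, we take a maximal child set on which the networks differ. Equality of the corresponding interaction is a relation that Lemma 8 forbids.

#### B.1.2 Proof

Call $(G,t)$ and $(G',t')$ *equivalent* if they differ by relabelling the causes and replacing some $t_j$ by $t_j^{-1}$. There are finitely many graphs $G'$ with $p(G')\le p$. Fix one of them.

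Let $\mathcal B$ be the set of $t\in U_G$ such that $\Psi_G(t)=\Psi_{G'}(t')$ for some $t'\in U_{G'}$ with $(G',t')$ not equivalent to $(G,t)$. This set is constructible. We suppose that it is dense, and derive a contradiction. In this proof Jacobians have a row for every $S$ with $|S|\ge2$, the additional rows being zero.

**Step I.** Since $\mathcal B$ is dense, $Y_G\subseteq Y_{G'}$. By redundancy,
$$
p=\dim Y_G\le\dim Y_{G'}\le p(G')\le p.
$$
Both varieties are irreducible, so $Y_G=Y_{G'}=:Y$, and the Jacobian $J'$ of $G'$ has generic rank $p(G')=p$. In particular, every cause of $G'$ has at least two children.

Call $t\in U_G$ *regular* if $J(t)$ has rank $p$ and
$$
\prod_{j:\,N_j=N}\varphi_N(t_j)\ne1\qquad\text{for every child set }N\text{ of }G. \tag{12}
$$
Define regular points of $U_{G'}$ in the same way. The points that are not regular form sets of dimension less than $p$, so their images are not dense in $Y$. There is thus a smooth dense open set $Y^\circ\subseteq Y$ all of whose preimages, under both maps, are regular.

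Choose a dense open subset $\mathcal B^\circ$ of $U_G$ inside $\mathcal B\cap\Psi_G^{-1}(Y^\circ)$. For $t\in\mathcal B^\circ$ and a competitor $t'$, the columns of $J(t)$ and those of $J'(t')$ both span the tangent space of $Y$ at the same point. The two matrices have the same left kernel.

**Step II.** For $\nu\in\mathbb C^\Delta$, extended by zero, write $\nu|_N=\sum_{S\subseteq N}\nu_S\chi_S$. By (4), $\nu^TJ(t)=0$ exactly when each $t_j$ is critical for $\nu|_{N_j}$.

By Lemma 2, $\Lambda_\Delta\to\mathbb C^\Delta$ is dominant. Hence $X_N\to E_N$ is dominant for each child set $N$ of $G$. By assumption (i), Lemma 8 applies to all these sets.

Since $\Lambda_\Delta$ is irreducible, its projection remains dominant when $t$ is restricted to $\mathcal B^\circ$. The image then has a complement of measure zero. We can therefore choose $t\in\mathcal B^\circ$ and $\nu$ with $\nu^TJ(t)=0$, such that $\nu|_N$ satisfies Lemma 8 for every child set $N$ of $G$.

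Let $t'$ be a competitor that is not equivalent to $t$. By Step I, $\nu^TJ'(t')=0$ as well.

**Step III.** For each $N$, let $O_N$ be the collection of the $t_j$ with $N_j=N$, taken modulo inversion. Define $O'_N$ in the same way from $(G',t')$. Neither collection has repetitions, because a repetition would make the columns of the Jacobian dependent.

As the networks are not equivalent, we can choose $N$ maximal under inclusion with $O_N\ne O'_N$. Only causes whose child sets contain $N$ contribute to $y_N$. Those with strictly larger child sets contribute equally in the two networks. Equality of $y_N$ thus gives
$$
\prod_{\omega\in O_N}\varphi_N(\omega)=\prod_{\omega\in O'_N}\varphi_N(\omega). \tag{13}
$$
If one of the two sets were empty, (13) would contradict (12) for the other network. So both are nonempty, and $N$ is a child set of $G$.

By Step II, both sets lie in $\Omega_N(\nu|_N)$. By (13) and Lemma 8, the function $\rho=\mathbf 1_{O_N}-\mathbf 1_{O'_N}$ is constant. It is nonnegative on $O_N$ and nonpositive on $O'_N$, so it is zero. This contradicts $O_N\ne O'_N$.

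**Conclusion.** The finitely many sets $\mathcal B$ lie in the zero set of one nonzero polynomial in $t$. Clearing denominators turns it into a nonzero polynomial in $(\pi,f)$. Outside its zero set, any network of size at most $p$ with the same distribution has the same interactions, and is therefore equivalent to the true one.

For noisy-OR networks no inversion can occur, since it would produce a failure probability larger than one. So the graph, $\pi$ and $f$ are determined. Evaluating (2) at the unit vectors then determines $\lambda$.

For RBMs, we define the interactions with (6) in place of $Q$. Inversions are flips, and once the hidden units are fixed, (6) determines $b$. ∎

### B.2 Proof of Theorem 2

For any $C\subseteq A$, the rows outside $C$ contribute at most $|A\setminus C|$ to the rank. The rows in $C$ have rank at most $\sum_jr_j(C)$. So $r(A)$ is at most the minimum in (7).

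For the converse, take the set $C$ of Lemma 2. Restrict $\Lambda_A$ to the dense open set on which, for each $j$, the rows $C$ of the columns of cause $j$ have rank $r_j(C)$. It still projects dominantly to $\mathbb C^C$, with generic fibres of dimension
$$
p+|A|-r(A)-|C|.
$$

For each $j$, consider the pairs $(t_j,\nu)\in U_{N_j}\times\mathbb C^C$ such that this rank is $r_j(C)$ and $\nu$ annihilates the columns of cause $j$. They form an irreducible variety of dimension $k_j+1+|C|-r_j(C)$. It dominates $\mathbb C^C$ because $\Lambda_A$ does. Its generic fibres thus have dimension $k_j+1-r_j(C)$.

A fibre of the restricted $\Lambda_A$ is contained in the product of these $m$ fibres. Hence
$$
p+|A|-r(A)-|C|\le p-\sum_jr_j(C),
$$
that is, $r(A)\ge|A\setminus C|+\sum_jr_j(C)$. ∎

### B.3 Proof of Theorem 3

#### B.3.1 Main steps of the proof

Define $\alpha(C)=|\Delta\setminus C|+\sum_j\alpha_j(C)$. We show that $\alpha(C)\ge p+1$ for every $C\subsetneq\Delta$. Theorem 2 and Lemma 3 then give, for every $S\in\Delta$,
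$$
r(\Delta\setminus\{S\})\ge\min_{C\subseteq\Delta\setminus\{S\}}\alpha(C)-1\ge p,
$$
which is redundancy. The first step reduces to families $C$ that are closed upwards in $\Delta$. The second applies (8) to such families.

#### B.3.2 Proof

**Step I.** Fix $i\in[n]$. Form $C'$ from $C$ by replacing each $S\in C$ with $S\cup\{i\}$ whenever the latter lies in $\Delta\setminus C$. Then $|C'|=|C|$. We claim that $\alpha_j(C')\le\alpha_j(C)$ for all $j$.

If $i\notin N_j$, the family of members contained in $N_j$ can only shrink.

Suppose that $i\in N_j$. After coordinate $i$ is deleted, the vectors defining $\alpha_j(C)$ and $\alpha_j(C')$ form the same set. Let $b$ be its rank. If $C$ contains two distinct sets $S$ and $S\cup\{i\}$ inside $N_j$, then $\alpha_j(C)=b+1\ge\alpha_j(C')$. Otherwise every member of $C'$ inside $N_j$ contains $i$. Coordinate $i$ then duplicates the constant coordinate, and $\alpha_j(C')=b\le\alpha_j(C)$.

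This proves the claim, so $\alpha(C')\le\alpha(C)$. Each nontrivial replacement increases $\sum_{S\in C}|S|$. Repeating the operation therefore ends with a family that is closed upwards in $\Delta$.

**Step II.** Let $C\subsetneq\Delta$ be closed upwards, and let $K=\Delta\setminus C$. Let $\mathcal P$ be the family of parameters whose attached sets lie in $K$. Then $\Gamma(\mathcal P)\subseteq K$, so $|K|\ge|\mathcal P|+1$ by (8). This also holds if $\mathcal P$ is empty, since $K$ is not.

For each $j$, the vectors $(1,\mathbf 1_S)$ of the $k_j+1$ attached sets $N_j$ and $N_j\setminus\{i\}$ are linearly independent. So $\alpha_j(C)$ is at least the number of parameters of cause $j$ outside $\mathcal P$. Summing over $j$ gives
$$
\alpha(C)\ge|K|+p-|\mathcal P|\ge p+1.\qquad∎
$$

### B.4 Proof of Corollary 1

Let $\mathcal P$ be a nonempty family of parameters, and let $\mathcal P_j$ be its part belonging to cause $j$. A set in $\Gamma(\mathcal P_j)$ contains two children of $j$, so it lies in $\Gamma(\mathcal P_l)$ for at most $q_j$ causes $l$. Hence
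$$
|\Gamma(\mathcal P)|\ge\sum_j\frac{|\Gamma(\mathcal P_j)|}{q_j}.
$$
It is enough to show that $|\Gamma(\mathcal P_j)|>q_j|\mathcal P_j|$ whenever $\mathcal P_j$ is nonempty. Write $k=k_j$ and $q=q_j$.

If $\mathcal P_j$ contains the prior, then $|\Gamma(\mathcal P_j)|=2^k-k-1>q(k+1)\ge q|\mathcal P_j|$.

Otherwise $\mathcal P_j$ consists of $u$ weights, with $1\le u\le k$. There are $2^k-2^{k-u}$ subsets of $N_j$ that omit at least one of the corresponding children. So
$$
|\Gamma(\mathcal P_j)|-qu\ \ge\ g(u):=2^k-2^{k-u}-k-1-qu.
$$
The function $g$ is concave, so we only need to check the two endpoints. Since $2^k\ge(q+1)(k+1)+1$, we have $g(k)\ge q>0$. Since $q+1<2^k/(k+1)$ and $k\ge5$, we have
$$
g(1)>2^{k-1}-k-\frac{2^k}{k+1}\ge\frac{2^k}{3}-k>0.
$$
Thus (8) holds, and Theorem 3 applies. ∎

### B.5 Proof of Proposition 1

Near a generic real $t$, the Jacobian has constant rank $r(\Delta)<p$. By the constant rank theorem, there is a curve through $t$ along which all interactions are constant.

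Along this curve, with $\lambda$ fixed, $\log Q$ changes by a function orthogonal to every $\chi_S$ with $|S|\ge2$, that is, by an affine function. This function vanishes at $v=0$, because $Q(0)=1$. Since $\lambda\in(0,1)^n$, a small change of $\lambda$ in (2) cancels it. This gives a continuum of parameters with the same distribution.

Finally, the columns of a set of causes are supported on the interactions contained in their child sets. If there are fewer such interactions than columns, the columns are dependent. ∎

### B.6 Proof of Theorem 4

Let $y=\Psi_G(t)$ be the true vector of interactions. We first record two generic properties.

Let $G'$ have size at most $p$ and not be a relabelling of $G$. Then $Y_G\not\subseteq Y_{G'}$. Otherwise the two varieties would be equal by dimension, and the set $\mathcal B$ of Section B.1 would be dense. So, generically, $y$ lies outside all these finitely many closed sets $Y_{G'}$.

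Generically, $\Psi_G$ is also a finite covering over a smooth neighbourhood of $y$ in $Y_G$. By Section B.1, its fibre over $y$ consists of points equivalent to $t$.

Let $P_M$ be the empirical distribution, $P=P_{G,\theta}$ and $\hat P=P_{\hat G,\hat\theta}$. Comparing scores gives
$$
M\,\mathrm{KL}(P_M\|\hat P)+\tfrac12\big(p(\hat G)-p\big)\log M\le M\,\mathrm{KL}(P_M\|P)+1. \tag{14}
$$
The right side is $O_P(1)$. Indeed $\mathrm{KL}\le\chi^2$, and $M\chi^2(P_M\|P)$ has expectation at most $2^n-1$.

It follows from (14) that $p(\hat G)\le p$ with probability tending to one, and that $\mathrm{KL}(P_M\|\hat P)=O_P(\log M/M)$. By Pinsker's inequality, $\hat P\to P$ in probability. The interactions are smooth functions of the distribution near $P$, because all $Q(v)$ are positive. By the first generic property, $\hat G$ is a relabelling of $G$ with probability tending to one.

On this event, (14) and Pinsker's inequality give $\|\hat P-P\|_1=O_P(M^{-1/2})$. The estimated interactions converge at the same rate. The local inverses of the covering are holomorphic, so $\hat t$ is within $O_P(M^{-1/2})$ of a point equivalent to $t$. A point that involves an inversion has a failure probability larger than one, and cannot be approached by $\hat t$. This proves the rate for $(\hat\pi,\hat f)$. The rate for $\hat\lambda$ follows from (2). ∎

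## C REMARKS ON PREVIOUS WORK

### C.1 Previous work on identifiability

**Noisy-OR networks.** Halpern and Sontag (2013) use the moments (2) to learn the parameters of a known graph from singly coupled triplets. They also examine local identifiability of small networks through numerical Jacobian ranks. Jernite et al. (2013) recover the graph from singly coupled quartets. These works, like Kearns and Mansour (1998) and Arora et al. (2017), provide efficient algorithms, and they cover some networks that we do not. Our contribution is uniqueness where no cause can be isolated in this way. For the related Boolean factor models, Lin and Xu (2026) give combinatorial identifiability conditions that do not require pure nodes.

**Products of experts.** Cueto, Morton and Sturmfels (2010) describe the RBM as a coordinatewise product of varieties, and conjecture that the fully connected model has the expected dimension. Montúfar and Morton (2017) prove this, which gives finitely many solutions for that graph. Theorem 2 gives the dimension for every graph in terms of single causes, and Theorem 1 gives uniqueness with the graph unknown. Oneto and Vannieuwenhoven (2023) obtain uniqueness for coordinatewise products of tensors from Kruskal-type conditions, which treat the hidden units as one variable with exponentially many states. Gordon et al. (2024) prove local identifiability when the observed variables are exchangeable.

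### C.2 Previous work on the techniques

Taking logarithms and forming contrasts to remove normalizing terms is a standard first step in identifiability proofs; see, for example, the proof of Theorem 1 in Khemakhem et al. (2020). Cueto, Tobis and Yu (2010) use the symmetries of the cube and the quotient by the visible biases for the RBM with four visible and two hidden units.

Lemma 1 is a version for tori of a known principle, namely that a degenerate Gauss map comes from invariance under a subgroup. Weissauer (2011) proves this for abelian varieties. We include a proof of the form we need and do not claim the principle as new.

Comparing two decompositions through a common tangent hyperplane is standard for tensors (Chiantini and Ottaviani, 2012). Deducing double transitivity from an irreducible variety of pairs follows Harris (1979). Krämer (2022) studies sums of subvarieties of abelian varieties through the monodromy of their Gauss maps. Step I of Section B.3 is the usual shifting operation of extremal set theory. The term "redundant" is borrowed from the analogous condition in rigidity theory (Hendrickson, 1992).
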